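# Tight Bounds for Discretizing p-Center Problems on a Tree

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We determine how many points are needed to replace a continuum of supply points, or of demand points, in the p-center problem on a tree, when the same finite set must serve many values of p.

Let $T=T(N,A)$ be a tree with $n=|N|$ nodes and positive arc lengths. Points of $T$ may lie inside arcs, and $d(y,X)$ is the distance from a point $y$ to the nearest member of a set $X$. We consider two models from Handler's classification [7].

In A|N|P the centers may be placed anywhere, and each node $v$ is a demand point of weight $w_v>0$. The optimal value is
$$r_p=\min_{X\subseteq T,\ |X|\le p}\ \max_{v\in N}w_v\,d(v,X).$$
The tree is *unweighted* if every $w_v$ equals 1. A set $S\subseteq T$ is *dominating* for $K\subseteq\{1,\ldots,n\}$ if it contains an optimal solution for each $p\in K$.

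In N|A|P the centers are nodes, and every point of $T$ is a demand point. The optimal value is
$$\rho_p=\min_{X\subseteq N,\ |X|\le p}\ \max_{y\in T}d(y,X).$$
A finite set $D\subseteq T$ is *exact* if, for every $p$, restricting $y$ to $D$ changes neither the optimal value nor the set of optimal solutions.

Building on Minieka [11], Chandrasekaran and Tamir [2, Section 4] reduce both models to a single discrete model. They give a set that is dominating for all $p$ and a set that is exact, each with at most $n(n+1)/2$ points. Finite dominating sets are surveyed in [8], and a lower bound for a different objective, the ordered p-median, appears in [12]. For a single $p$, the problem A|N|P can be solved in $O(n)$ time without weights [5] and in $O(n\log n)$ time with weights [13]. Collecting solutions over all $p$, however, again gives a quadratic bound. We know of no earlier subquadratic upper bound, or superlinear lower bound, for either kind of set.

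The two quadratic bounds of [2] turn out to behave differently.

I. *Supply points.* For $k$ values of $p$, the smallest dominating set has $\Theta(n\sqrt k)$ points in the worst case. For all $p$ together this is $\Theta(n^{3/2})$. The upper bound allows arbitrary weights, and the lower bound holds without weights.

II. *Demand points on a tree.* An exact set may require $\Omega(n^2)$ points. Here the bound of [2] has the right order.

III. *Demand points on a path.* For paths with polynomially bounded integer lengths, the worst-case exponent of the smallest exact set equals the sums-differences exponent $\gamma$ from the arithmetic approach to the Kakeya problem. It is known that $1.77898<\gamma\le 11/6$ [9, 10].

Section 2 constructs families of intervals that grow with time, and realizes them on unweighted trees. Section 3 uses these families to prove I, and Section 4 proves II and III. In Section 5 the same families give a reduction from $(\max,+)$-convolution to the computation of the whole sequence $r_1,\ldots,r_n$.

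## 2. Growing Intervals and Their Realization on a Tree

**Definition 2.1.** A *schedule* consists of a finite set of nonnegative integers, called *times*, and a finite list of *items*. An item $I$ is given by integers $a_I,b_I,s_I,e_I$ with $0\le s_I<e_I$. It is *active* at time $t$ if $s_I\le t<e_I$, and it then occupies the interval
$$I(t)=[a_I-t,\ b_I+t].$$
At each time of the schedule some item must be active, and all active intervals must have positive length. A *transversal* at time $t$ is a set of points meeting every active interval. Its minimum cardinality is denoted by $\tau(t)$.

**Lemma 2.1.** Consider a schedule with $m$ items and $k$ times, all of whose numbers are at most the integer $H$ in absolute value. Put $R=10H$. There is an unweighted tree with at most $5m+2k+2$ nodes, containing the segment $[-2H,2H]$, such that for each time $t$ of the schedule:

(a) The least number of centers serving all nodes within distance $R+t$ is
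$$p(t)=\tau(t)+2m+k+|\{I:s_I>t\}|+|\{\text{times }t'>t\}|.$$

(b) $r_{p(t)}=R+t$.

(c) A point that belongs to every minimum transversal at time $t$ belongs to every optimal solution for $p=p(t)$.

The arc lengths are multiples of $1/2$ and are $O(H)$.

*Proof.* Call the segment $[-2H,2H]$ the *spine*. For each item $I$, attach at the point $(a_I+b_I)/2$ a path with new nodes $y_0,y_1,y_2,y_3$, whose successive arcs have lengths
$$R-(b_I-a_I)/2,\qquad 2R,\qquad 2(R+s_I),\qquad 2(R+e_I).$$
For each time $t'$, attach at an end of the spine a path with two arcs, of lengths $3R$ and $2(R+t')$. Its two new nodes form the *pair* of $t'$.

Fix a time $t$ and put $r=R+t$, so that $10H\le r\le 11H$. A center *serves* the nodes within distance $r$ of it. A point of the spine serves all nodes of the spine. It serves the node $y_0$ of an active item $I$ if and only if it lies in $I(t)$.

A center serving $y_1$, $y_2$ or $y_3$ of an item, or a node of a pair, is at distance at least $18H$ from the spine. It therefore serves no node outside its own branch. Call such a center *private*, and call the other centers *public*. We count the private centers of each branch.

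(1) The pair of $t'$ needs one center if $t'\le t$, and two otherwise.

(2) If $t<s_I$, then $y_1,y_2,y_3$ are pairwise more than $2r$ apart. Three private centers are needed, and three suffice for all four nodes.

(3) If $t\ge e_I$, two are needed, since $d(y_1,y_3)>2r$. The midpoints of $y_0y_1$ and $y_2y_3$ serve all four nodes.

(4) If $I$ is active, two are needed, and two suffice for $y_1,y_2,y_3$. If a private center serves $y_0$, then the branch has at least three, because $y_0,y_2,y_3$ are pairwise more than $2r$ apart.

These minimum numbers add up to $p(t)-\tau(t)$. Adding a minimum transversal gives $p(t)$ centers that serve all nodes.

Conversely, suppose $X$ serves all nodes. Form a set $Y$ from the nearest spine point of each public center, together with one point of $I(t)$ for each active $I$ whose node $y_0$ is served privately. Suppose a public center $x$ serves $y_0$ of an active item $I$. If $x$ is on the branch of $I$, its nearest spine point is the midpoint of $I(t)$. Otherwise that point is on the path from $x$ to $y_0$, and again lies in $I(t)$. Thus $Y$ is a transversal, and (1)–(4) give
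$$|X|\ge |Y|+p(t)-\tau(t)\ge p(t).$$
This proves (a).

If $X$ serves all nodes within a distance smaller than $r$, then the pair of $t$ has two private centers. The same count gives $|X|\ge p(t)+1$, which proves (b).

For (c), let $X$ be optimal for $p(t)$, and let $z$ be a spine point outside $X$. If a public center is off the spine, its nearest spine point is interior to each interval for which it was used above. That point can therefore be moved slightly. The points chosen for privately served items can also be varied, since active intervals have positive length. Hence $Y$ can be chosen to avoid $z$, and the displayed inequality shows that $Y$ is a minimum transversal. ∎

Next we construct schedules whose minimum transversals are rigid. The active intervals will correspond to runs of $q$ consecutive sites on a line, so that an economical transversal must use every $q$-th site. Removing one site from each period of the pattern shifts this choice all along the line, yet changes only a few items per period.

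Let $q\ge2$, $L\ge1$ and $W\ge q$ be integers. For $0\le i<L$, let $\varphi_i$ and $\psi_i$ map the residues modulo $q$ into $\{0,\ldots,W-1\}$. For $0\le u,v<q$, let $\theta(u,v)\in\{0,\ldots,W-1\}$, where $\theta(u,\cdot)$ is one-to-one for each $u$. Put
$$\Delta=10qW,\qquad o_i=3q\Delta i,\qquad \nu(u,v)=\Big\lceil \frac{L(3q-u)-v}{q}\Big\rceil .$$
Given $i,u,v$, write $c=(v+iu)\bmod q$ and define
$$J_i(u,v)=o_i+2W(2c+u)+\big[-2\psi_i(c+u)-\theta(u,v),\ \ -2\varphi_i(c)+\theta(u,v)\big].\tag{2.1}$$
This interval is nonempty if and only if
$$\varphi_i(c)-\psi_i(c+u)\le\theta(u,v),\tag{2.2}$$
and it is a single point when equality holds.

**Lemma 2.2.** There is a schedule with the $q^2$ times $t(u,v)=2Wu+\theta(u,v)$, at most $5qL+2q^2$ items, and numbers of size $O(Lq^2W)$, such that at each time $t=t(u,v)$:

(a) $\tau(t)\ge\nu(u,v)$, with equality if and only if (2.2) holds for all $i$.

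(b) If equality holds, every minimum transversal meets every $J_i(u,v)$.

*Proof.* At time $t=t(u,v)$ we define a sequence of *sites*, each carrying a lower mark and an upper mark. The sequence consists of the cells $i=0,\ldots,L-1$. Cell $i$ starts with $q$ *fine* sites $c=0,\ldots,q-1$, whose lower and upper marks are
$$o_i+4W(c+u)-2\psi_i(c+u)-t\qquad\text{and}\qquad o_i+4Wc-2\varphi_i(c)+t .$$
It continues with $2q-u$ *coarse* sites $g=q+u,\ldots,3q-1$, whose lower and upper marks are $o_i+g\Delta-t$ and $o_i+g\Delta+t$. At a fine site the lower mark may exceed the upper one.

Both marks of the fine site $c$ lie in $o_i+2W(2c+u)+(-3W,W)$. Since $t<2qW$, both marks of the coarse site $g$ lie within $\Delta/5$ of $o_i+g\Delta$. It follows that both marks of any site are smaller than both marks of the next.

Each run of $q$ consecutive sites gives an active interval, from the lower mark of its first site to the upper mark of its last. We must show that few items produce all these intervals. Each cell has more than $q$ coarse sites, so the runs are of four kinds.

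(1) The coarse sites $g,\ldots,g+q-1$ of cell $i$, where $q\le g\le 2q$. This run is present when $u\le g-q$.

(2) A run from cell $i-1$ to the fine site $c\le q-2$ of cell $i$. It starts at the coarse site $2q+1+c$, and is present for all $u$.

(3) A run starting at a fine site $c\ge1$. Put $j=c+u$, so that $1\le j\le 2q-2$. The run ends at the coarse site $q+j-1$, and its interval is
$$[\,o_i+4Wj-2\psi_i(j)-t,\ \ o_i+(q+j-1)\Delta+t\,].$$
For fixed $j$ it is present when $1\le j-u\le q-1$.

(4) The $q$ fine sites of cell $i$.

Fix $i$ and, respectively, $g$, $c$, $j$ or $u$. In each case the interval has the form $[a-t,b+t]$ with constant $a,b$, and is present for consecutive values of $u$. Since $2Wu\le t<2W(u+1)$, one item represents it. This takes at most $(q+1)+(q-1)+(2q-2)+q<5q$ items per cell.

Number the sites at time $t(u,v)$ from 0, and *select* those whose number is congruent to $v$ modulo $q$. There are $\nu=\nu(u,v)\ge2$ selected sites. Let $x_h^-$ and $x_h^+$ be the lower and upper marks of the $h$-th. Add two items, active at this time only, with intervals
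$$E_1=[x_1^+-1,\ x_1^+],\qquad F_\nu=[x_\nu^-,\ x_\nu^-+1].$$
This completes the schedule.

For $h>1$ let $E_h$ be the interval of the run ending at the $h$-th selected site. For $h<\nu$ let $F_h$ be the interval of the run starting there. The intervals $E_1,\ldots,E_\nu$ are disjoint and ordered from left to right, and so are $F_1,\ldots,F_\nu$. Hence $\tau(t)\ge\nu$. Moreover, if a transversal has $\nu$ points, its $h$-th point lies in
$$E_h\cap F_h\subseteq[x_h^-,x_h^+].$$

Conversely, suppose $x_h^-\le x_h^+$ for all $h$. Every run contains a selected site, so $\{x_1^+,\ldots,x_{\nu-1}^+,x_\nu^-\}$ is a transversal.

At a coarse site the inequality $x_h^-\le x_h^+$ always holds. The fine site $c$ of cell $i$ has number $i(3q-u)+c$, so it is selected exactly when $c\equiv v+iu \pmod q$. For this site $[x_h^-,x_h^+]=J_i(u,v)$. Both assertions follow. ∎

## 3. Supply Points for the Model A|N|P

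We begin with the upper bound. It cuts the tree into small pieces, a device used to accelerate feasibility tests in [5, 6]. For nodes $u,v$, let $z(u,v)$ be the point of the path between them at distance $w_vd(u,v)/(w_u+w_v)$ from $u$. In particular $z(u,u)=u$. These are the candidate points of [2].

**Theorem 3.1.** For every weighted tree with $n$ nodes and every set $K$ of $k\ge1$ values of $p$, some set of at most $2n\sqrt k$ of the points $z(u,v)$ is dominating for $K$.

*Proof.* First recall why a nonempty set $U$ of nodes has an optimal single center $z(u,v)$ with $u,v\in U$. Let $u,v$ maximize $w_uw_vd(u,v)/(w_u+w_v)$, and call the maximum $\lambda$. No center achieves a value below $\lambda$. The balls of radius $\lambda/w_y$ about the nodes $y\in U$ meet pairwise, and pairwise intersecting subtrees have a common point [2, Theorem 2.4]. The balls about $u$ and $v$ meet only in $z(u,v)$, which must therefore be that point.

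Put $b=\lceil\sqrt{2k}\,\rceil$ and root the tree. As long as at least $b$ nodes remain, choose a lowest node whose remaining subtree has at least $b$ nodes, put it in a set $Z$, and remove that subtree. Then $|Z|\le n/b$, and every component of $T-Z$ has fewer than $b$ nodes. Let $S_0$ consist of the points $z(u,v)$ with $u$ and $v$ in the same component. We have $|S_0|\le nb/2$.

For each $p\in K$ take an optimal solution. Assign every point of $T$ to a nearest center, breaking ties by a fixed order of the centers. If a point is assigned to a center, so is the whole path between them. Hence the nodes assigned to one center span a connected subgraph.

Replace the center of each nonempty class of nodes by an optimal single center $z(u,v)$ of that class, and discard the other centers. The solution remains optimal. A class avoiding $Z$ lies in one component of $T-Z$, so its new center is in $S_0$. At most $|Z|$ classes meet $Z$. The $k$ solutions together therefore use at most
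$$nb/2+kn/b\le n\sqrt{2k}+n/2\le 2n\sqrt k$$
points. ∎

Call a point *forced* for $p$ if it belongs to every optimal solution for $p$. A dominating set for $K$ contains every point that is forced for some $p\in K$.

**Theorem 3.2.** For all $1\le k\le n$ there are an unweighted tree with at most $n$ nodes and a set $K$ of at most $k$ values, such that $\Omega(n\sqrt k)$ distinct points are each forced for some $p\in K$. The arc lengths are integers of size $O(n^2)$.

*Proof.* Let $q\ge3$ be a prime, and let $L$ be a positive multiple of $q$. Apply Lemma 2.2 with
$$W=q,\qquad \theta(u,v)=v,\qquad \varphi_i(c)=(i+1)c\bmod q,\qquad \psi_i(j)=ij\bmod q .$$
Lemma 2.1 then gives a tree with at most $25qL+12q^2+2\le 38qL$ nodes. Let $K$ consist of the $q^2$ values $p(t(u,v))$.

Fix $i,u,v$, let $c=(v+iu)\bmod q$, and abbreviate $\varphi=\varphi_i(c)$ and $\psi=\psi_i(c+u)$. Then
$$\varphi-\psi\equiv(i+1)c-i(c+u)\equiv v\pmod q .$$
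So $\varphi-\psi$ equals $v$ if $\varphi\ge v$, and $v-q$ otherwise. Thus (2.2) always holds, and $J_i(u,v)$ is a single point whenever $\varphi\ge v$. By (2.1) this point is
$$o_i+2q(2c+u)-(\varphi+\psi).\tag{3.1}$$
By Lemmas 2.2(b) and 2.1(c), it is forced for $p(t(u,v))$.

We claim that the point (3.1) determines $(i,u,v)$. It determines $i$, because it is within $\Delta$ of $o_i$. Since $0\le\varphi+\psi<2q$, it determines both $2c+u$ and $\varphi+\psi$. Now
$$\varphi+\psi\equiv c+i(2c+u)\pmod q,$$
which yields $c$, then $u$, and finally $v$.

It remains to count the triples with $\varphi\ge v$. At least $L/3$ indices $i$ satisfy $i(i+1)\not\equiv0 \pmod q$. Fix such an $i$ and any $v$. As $u$ varies, $\varphi\equiv(i+1)(v+iu)$ takes every residue once, so $\varphi\ge v$ for $q-v$ values of $u$. Summing over $v$ and $i$ gives at least $Lq^2/6$ distinct forced points.

Suppose $k\ge9$ and $n\ge342$. Let $q$ be the largest prime not exceeding $\min\{\sqrt k,\sqrt{n/38}\}$. Then $q\ge3$, and $q=\Omega(\sqrt k)$ by Bertrand's postulate. Let $L$ be the largest multiple of $q$ with $38qL\le n$. Then $qL\ge n/76$, so $Lq^2/6=\Omega(n\sqrt k)$. After doubling, the lengths are integers of size $O(Lq^3)=O(n^2)$.

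In the remaining cases $k$ is bounded. Take a path with $n$ nodes and unit lengths, and let $K=\{n\}$. All $n$ nodes are forced. ∎

Taking $k=n$ shows that the quadratic supply set of [2] can always be reduced to $2n^{3/2}$ points, and that this order is best possible.

## 4. Demand Points for the Model N|A|P

Both lower bounds of this section use the following lemma, which makes prescribed numbers into optimal values.

**Lemma 4.1.** Let the tree $T_0$ consist of disjoint subtrees of diameter at most $M/10$, called *clusters*, joined by arcs of length $2M$. Suppose that in each cluster a single node, its *port*, is the end of all joining arcs that meet the cluster. Let $Q$ be a set of $k$ numbers in $(M,1.1M]$.

A path with $3k+1$ new nodes can be attached at any given node of $T_0$, so that every exact set $D$ of the resulting tree has the following property. If $\lambda\in Q$ and $Y$ consists of one node from each cluster, then $D$ meets
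$$U(Y,\lambda)=\{y\in T_0: d(y,Y)>\lambda\}$$
whenever this set is nonempty. The new arc lengths belong to $Q\cup\{3M/2\}$.

*Proof.* Let $Q=\{\lambda_1,\ldots,\lambda_k\}$, and let $z_0$ be the given node. Attach the path
$$z_0,\ x_1,y_1,z_1,\ \ldots,\ x_k,y_k,z_k,\ x_{k+1}.$$
The arcs $z_{h-1}x_h$ have length $3M/2$, and the arcs $x_hy_h$ and $y_hz_h$ have length $\lambda_h$.

Consider a set of nodes serving the whole tree within a distance $r\in[M,1.1M]$. It contains every $x_h$ and every $z_h$ with $h\ge1$. Indeed, the point at distance $M/4$ from such a node, along its arc of length $3M/2$, is at least $5M/4$ from all other nodes. The set also contains $y_h$ if $\lambda_h>r$, and it contains a node of every cluster.

These nodes suffice when the port is chosen in each cluster. With $g$ clusters, the least number of centers is therefore
$$g+2k+1+|\{h:\lambda_h>r\}|.$$
This number drops at each $\lambda\in Q$. Hence $\rho_p=\lambda$, where $p$ is its value at $r=\lambda$.

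Let $X$ consist of $Y$ and the new nodes required at $r=\lambda$. Then $|X|=p$, and the points farther than $\lambda$ from $X$ are exactly those of $U(Y,\lambda)$. If this set is nonempty, $X$ is not optimal for N|A|P. If $D$ avoided it, $X$ would be optimal for the demand set $D$, contradicting exactness. ∎

**Theorem 4.2.** For every $m\ge1$ there is a tree with $6m+2$ nodes and integer lengths of size $O(m)$ on which every exact set has at least $m^2$ points. At most one of its nodes has degree greater than two.

*Proof.* Put $M=20m$. One cluster is a path $b_0,\ldots,b_m$ with arcs of length 2 and port $b_0$. For $i=1,\ldots,m$, a further cluster is an arc $a_ia_i'$ of length 1, whose port $a_i$ is joined to $b_0$. Apply Lemma 4.1 at $b_m$ with $Q=\{M+1,\ldots,M+m\}$.

For $1\le i,j\le m$, take
$$\lambda=M+j,\qquad Y=\{b_j,a_i'\}\cup\{a_h:h\ne i\}.$$
Then $d(b_j,a_h)=2\lambda$, while $d(b_j,a_i')=2\lambda+1$. So $U(Y,\lambda)$ is the open segment of the arc $b_0a_i$ whose distances from $a_i'$ lie between $M+j$ and $M+j+1$. These $m^2$ segments are disjoint, and an exact set meets each of them. ∎

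We turn to paths. For a finite nonempty set $G$ of pairs $(a,b)$ of integers, let $\delta(G)$ be the number of distinct differences $a-b$. Let $\mu(G)$ be the largest of the numbers of distinct values of $a$, of $b$, and of $a+b$.

**Definition 4.1.** The *sums-differences exponent* $\gamma$ is the least number such that $\delta(G)\le\mu(G)^\gamma$ for every such $G$.

Inequalities of this kind were introduced by Bourgain [1] to bound the dimension of Kakeya sets. Katz and Tao [9] proved $\gamma\le11/6$, and Lemm [10] proved $\gamma>1.77898$. Slightly smaller upper bounds have been reported recently, for example in [4]. The next theorem does not depend on the value of $\gamma$.

**Theorem 4.3.**

(a) A path with $n\ge2$ nodes, integer arc lengths and total length $\Lambda$ has an exact set of at most $2+(8n)^\gamma(2+\log_2\Lambda)$ points.

(b) For each $\varepsilon>0$ there is a constant $C$ with the following property. For infinitely many $n$, some path with $n$ nodes, integer arc lengths and total length at most $n^C$ has no exact set of fewer than $n^{\gamma-\varepsilon}$ points.

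*Proof.* (a) Double all lengths, so that the nodes are even integers in $[0,2\Lambda]$. The objective value of any nonempty $X\subseteq N$ is then a positive integer. Put
$$Q=\{\rho_p,\ \rho_p+1:\ 1\le p\le n\}.$$
Consider all nonempty intervals $[a+r,\ b-r]$ with $a,b\in N$ and $r\in Q$. Let $D$ consist of the two ends of the path and a smallest set of points meeting all these intervals.

Suppose $X$ has objective value at least $r$, where $r\in Q$. Either an end of the path is at distance at least $r$ from $X$, or two consecutive members $a<b$ of $X$ satisfy $b-a\ge2r$. In both cases some point of $D$ is at distance at least $r$ from $X$. Taking $r=\rho_p$ shows that $D$ preserves the optimal value. Taking $r=\rho_p+1$ shows that a solution which is not optimal does not become optimal. Thus $D$ is exact.

The least number of points meeting a finite family of closed intervals equals the largest number of disjoint members. Take a disjoint subfamily, and fix a representation $(a,b,r)$ of each member. Group the members by the power of two $\ell$ for which
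$$\ell\le b-a-2r+1<2\ell .$$
There are at most $2+\log_2\Lambda$ groups. For one group, let $G$ be the set of pairs $(\lfloor b/\ell\rfloor,\ -\lfloor a/\ell\rfloor)$.

The intervals of the group are disjoint, have integer ends, and have length at least $\ell-1$. Their midpoints are therefore at least $\ell$ apart, so the numbers $(a+b)/\ell$ are at least 2 apart. Consequently the differences $\lfloor b/\ell\rfloor+\lfloor a/\ell\rfloor$ are distinct, and the group has $\delta(G)$ members.

Each coordinate of $G$ takes at most $n$ values. The sum $\lfloor b/\ell\rfloor-\lfloor a/\ell\rfloor$ lies strictly between $2r/\ell-1$ and $2r/\ell+3$, so it takes at most $4|Q|\le8n$ values. Hence $\delta(G)\le(8n)^\gamma$, which proves (a).

(b) Choose $G_0$ with $\mu_0=\mu(G_0)\ge2$ and $\delta(G_0)\ge\mu_0^{\gamma-\varepsilon/2}$. Translate it so that all coordinates are positive, and let the integer $\beta$ exceed twice the largest coordinate. As in the digit constructions of [9], put
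$$G=\Big\{\Big(\sum_{h=0}^{s-1}a_h\beta^h,\ \sum_{h=0}^{s-1}b_h\beta^h\Big):\ (a_h,b_h)\in G_0\text{ for all }h\Big\}.$$
Sums and differences can be read digit by digit, so $\mu(G)=\mu_0^s$ and $\delta(G)=\delta(G_0)^s$.

Put $M=40\beta^s$, and let $T_0$ be a path on the real line with two clusters. The left one has port $-M$ and further nodes $-M-4a$. The right one has port $M$ and further nodes $M+4b$. Here $a$ and $b$ range over the first and second coordinates of $G$. Apply Lemma 4.1 at the right end, with
$$Q=\{M+2(a+b)-1:\ (a,b)\in G\}.$$
The result is a path with $\mu_0^s\le n\le5\mu_0^s+3$ nodes. Its total length is $O(n\beta^s)$, which is polynomial in $n$.

For $(a,b)\in G$, take $Y=\{-M-4a,\ M+4b\}$ and $\lambda=M+2(a+b)-1$. Then
$$U(Y,\lambda)=\big(2(b-a)-1,\ \ 2(b-a)+1\big).$$
Different differences give disjoint segments. Every exact set therefore has at least $\delta(G)\ge\mu_0^{s(\gamma-\varepsilon/2)}$ points, and this is at least $n^{\gamma-\varepsilon}$ for large $s$. ∎

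**Remark.** The factor $\log\Lambda$ is the reason for the restriction on lengths in III. We have not determined the exponent for paths with arbitrary real lengths. Nor do we know whether Theorem 3.2 holds on unweighted paths.

## 5. Complexity of Computing All Optimal Values

The General Scheme of [2], before it is shortened by binary search, finds the number of centers needed at every candidate radius. It thus produces the whole sequence $r_1,\ldots,r_n$. Although one term can be found in linear time on an unweighted tree [5], the schedules of Section 2 show that the whole sequence encodes a convolution problem.

The $(\max,+)$-convolution of two sequences $f,g$ of length $m$ is the sequence of numbers $\max_{x+y=z}(f_x+g_y)$. Problems equivalent to it are studied in [3]. We measure time on a random access machine with words of logarithmic length.

**Theorem 5.1.** Let $\alpha\ge1$. Suppose that $r_1,\ldots,r_n$ can be computed in $O(n^\alpha)$ time on unweighted trees with polynomially bounded integer lengths. Then the $(\max,+)$-convolution of two sequences of $m$ polynomially bounded integers can be computed in $O(m^{\alpha+1/2}\log m)$ time.

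*Proof.* After adding a constant, assume that all entries lie in $(E,2E]$ for a polynomially bounded integer $E$. Put $B=\lceil\sqrt m\,\rceil$, and choose a prime $q$ with $2B<q<4B$. Write indices as $x=x_1+Bx_2$ with $0\le x_1,x_2<B$. Define arrays on $\mathbb Z_q^2$ by
$$f(x_1+1,x_2)=f_x,\qquad g(x_1,x_2)=g_x,$$
with all other entries 0. Let $h$ be their $(\max,+)$-convolution over $\mathbb Z_q^2$.

A sum of two original entries exceeds $2E$, and no other sum does. The positions of original entries add without wrapping around. So each required output is the maximum of at most two values $h(u,v)$ with $u\ne0$. It suffices to find $\max\{h(u,v),2E\}$ for all $u\neq0$ and all $v$.

For $s\in\mathbb Z_q$, and with $c=v+iu$, define
$$h_s(u,v)=\max_{i\in\mathbb Z_q}\ \big[f(-c,\ (i+1)c+s)+g(c+u,\ -i(c+u)-s)\big].$$
The arguments of $f$ and $g$ add up to $(u,v)$. When $u\ne0$, the argument of $f$ runs through all of $\mathbb Z_q^2$ as $(i,s)$ does. Hence $h(u,v)=\max_s h_s(u,v)$ for $u\ne0$.

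Fix $s$, and let thresholds $y(u,v)\in\{0,\ldots,2E\}$ be given. Apply Lemma 2.2 with $L=q$, $W=q(2E+1)$ and
$$\varphi_i(c)=q\,f(-c,(i+1)c+s),\qquad \psi_i(j)=q\,\big(2E-g(j,-ij-s)\big),\qquad \theta(u,v)=q\,y(u,v)+v.$$
Condition (2.2) holds for all $i$ exactly when $h_s(u,v)\le2E+y(u,v)$.

The tree of Lemma 2.1 has $\Theta(q^2)$ nodes, and after doubling it has polynomially bounded integer lengths. Its optimal values give every $p(t)$, and hence every $\tau(t)$ by Lemma 2.1(a). By Lemma 2.2(a), one call of the assumed algorithm therefore decides all $q^2$ threshold questions. With radix sorting, the remaining work for the call is $O(q^2)$.

A simultaneous binary search finds all values $\max\{h_s(u,v),2E\}$ in $O(\log m)$ calls. Repeating this for the $q$ values of $s$ takes $O(q^{1+2\alpha}\log m)=O(m^{\alpha+1/2}\log m)$ time. ∎

In particular, a nearly linear algorithm for all $p$ would compute the convolution in $m^{3/2+o(1)}$ time. The same conclusion applies to locating mutually obnoxious facilities at nodes for all $p$, since by [2, Theorem 6.2] the largest possible minimum distance among $p+1$ nodes is $2r_p$.
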